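# Constrained Feedback Learning for Non-Stationary Reinforcement Learning: The Minimax Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which rewards and transitions both change over time, transitions are observed for free, and only $B$ rewards can be queried. With $S$ states, $A$ actions, horizon $H$, $T$ episodes, reward variation $V_r$ and transition variation $V_p$, we prove that for every $1\le B\le T$ the minimax dynamic regret is

$$
\tilde\Theta\left(HT\min\left\{1,\ \sqrt{\frac{HSA}{B}}+\Big(\frac{SAV_r}{B}\Big)^{1/3}+\Big(\frac{HSAV_p}{T}\Big)^{1/3}\right\}\right).
$$

In particular, the cost of changing dynamics does not depend on the query budget. A polynomial-time algorithm attains this rate without knowing $V_r$ or $V_p$ and with no burn-in term. It also adapts optimally to the numbers of changes in rewards and in transitions. Even with full feedback and known variation, the result closes the $H^{1/3}$ gap left by Mao et al. We extend it to budgets revealed online and to general model classes.

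## 1 Introduction

Reward feedback is often expensive, and it goes out of date when the environment changes. Li and Li [1] combined these two difficulties in a model of non-stationary $K$-armed bandits with a budget of $B$ reward queries. They give a regret bound $\tilde{\mathcal O}(K^{1/3}V_T^{1/3}T/B^{1/3})$ for $B=\omega(T^{3/4})$ and a restricted range of the variation $V_T$. Their algorithm is *prior-free*: it does not know $V_T$. They leave open the extension to reinforcement learning (RL), and the case of budgets that are not fixed in advance.

RL raises an issue that bandits do not. An agent may have to pay for a reward label, but it sees its own state for free. Running an existing algorithm on the queried episodes alone discards this information, and charges changes in the dynamics at the rate of the scarce feedback. This raises the question:

> *What is the optimal dynamic regret of RL under a query budget, and can it be attained without knowing how fast either the rewards or the dynamics change?*

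| Paper | Setting | Prior-free | Budget | Upper bound | Lower bound |
|---|---|---|---|---|---|
| Li and Li [1] | Non-stationary bandits | ✓ | ✓ | $T(KV_T/B)^{1/3}$ | Matching |
| Efroni et al. [2] | Stationary RL | n/a | ✓ | $HT\sqrt{HSA/B}$ | For bandits |
| Mao et al. [3] | Non-stationary RL | ✗ | ✗ | $H^{5/3}(SA\Delta)^{1/3}T^{2/3}$ | $H^{4/3}(SA\Delta)^{1/3}T^{2/3}$ |
| Wei and Luo [4] | Non-stationary RL | ✓ | ✗ | $H^{7/3}(SA\Delta)^{1/3}T^{2/3}$ | n/a |
| **This work** | Non-stationary RL | ✓ | ✓ | $HT(SAV_r/B)^{1/3}+H^{4/3}(SAV_p)^{1/3}T^{2/3}$ | **Matching** |

*Table 1: Leading terms without logarithms. Here $T$ counts episodes and $\Delta=V_r+V_p$. The entry for [4] is the one reported in [3].*

We answer the question with the following contributions.

- **Minimax rate.** We prove upper and lower bounds that match up to logarithms in every parameter (Theorems 4.1 and 5.1). Rewards and transitions contribute separate terms. Each term uses the variation or the number of changes, whichever gives the better bound.
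- **Prior-free algorithm.** A subroutine, TRACK, follows rewards and transitions on separate clocks at a given accuracy. A framework, AUDIT, selects that accuracy. Queries are placed at random.
- **Extensions.** The rate remains optimal for every budget schedule revealed online. The separation between rewards and transitions also holds for model classes of bounded eluder dimension (Appendix C).

## 2 Model and Problem Formulation

**Non-stationary RL.** There are $T$ episodes of $H$ steps, with $S$ states and $A$ actions. We write $x=(h,s,a)$ for a step–state–action *triple*, and $N=HSA$ for the number of triples. Episode $t$ has an initial distribution $\nu_t$, transition laws $P_t(x)$, and rewards in $[0,1]$ with means $r_t(x)$. All of these are unknown and fixed before the interaction. Given $x$, the reward and the next state are drawn independently.

As in [3], the variations satisfy

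$$
\sum_{t<T}\sum_h\max_{s,a}|r_{t+1}(x)-r_t(x)|\le V_r,\qquad
\sum_{t<T}\sum_h\max_{s,a}\|P_{t+1}(x)-P_t(x)\|_1\le V_p .
$$

The function $r_t$ changes at most $L_r$ times, and $P_t$ changes at most $L_p$ times. Any of these four bounds may be infinite. The distributions $\nu_t$ may change arbitrarily.

**Constrained feedback.** In episode $t$ the agent chooses, possibly at random, a policy $\pi_t$ mapping steps and states to actions. It observes the trajectory. As in [2], it may then query the reward of any step of that episode at unit cost. It may make at most $B$ queries in total, where $1\le B\le T$.

**Dynamic regret.** Let $\mu_t(\pi)$ be the expected return of $\pi$ in episode $t$. Let $\mu_t^*=\max_\pi\mu_t(\pi)$, and let $v^*_{t,h}$ be the optimal value function. Define

$$
d_t(\pi)=\frac{\mu_t^*-\mu_t(\pi)}H\in[0,1],\qquad \mathcal R_T=H\sum_{t=1}^Td_t(\pi_t).
$$

Our rate is

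$$
\Phi(T,B)=HT\big[\phi(B,L_r,V_r/H)+\phi(T,L_p,V_p)\big],
$$

where

$$
\phi(n,L,V)=\min\Big\{1,\ \sqrt{N/n}+\min\big\{\sqrt{NL/n},\,(NV/n)^{1/3}\big\}\Big\}.
$$

Throughout, $C$ is an absolute constant whose value may change between occurrences. For a confidence level $\delta\in(0,1)$, put $\iota=6\ln(8NT/\delta)$.

## 3 Prior-free Algorithm

### 3.1 Motivation and Challenges

- **Two clocks.** A global restart after each change in the dynamics would erase reward labels that are still valid. The two kinds of data must be forgotten at different rates.
- **Adaptive value functions.** The reward estimates depend on past trajectories, so the planner's values depend on the transition samples used to evaluate them. Uniform concentration over all value functions would lose powers of $S$.
- **No stable benchmark.** The optimal return can move faster than it can be estimated from queries. A test against earlier returns would react even when the policy is good. We instead compare learners that run at the same time.

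### 3.2 The AUDIT Algorithm

**Overview.** Set

$$
q=\frac B{2T},\qquad N_p=N,\qquad N_r=\lceil N/q\rceil .
$$

In each episode, with probability $q$, the agent queries one uniformly random step. It rounds the answer to $\{0,1\}$ at random, preserving the mean. Let $Y_t$ be the rounded answer, with $Y_t=0$ if there is no query.

Let $J$ be the largest integer with $N_r4^J\le T$. If $J<0$, the agent plays arbitrarily. Otherwise each episode is assigned an independent, uniformly random *lane* in $\{0,\dots,J\}$, and we put $\kappa=1/(J+1)$. Every running copy of TRACK owns one lane. It proposes a policy in every episode, before the lane is drawn, and it learns only from its own lane.

#### 3.2.1 The TRACK Subroutine

TRACK takes an accuracy $\alpha=2^{-j}$ with $0\le j\le J$. An *$r$-sample* is a queried reward, and a *$p$-sample* is an observed next state.

For each component $c\in\{r,p\}$ and *scale* $k\in\{0,\dots,j\}$, cut the run into *periods* of $N_c2^k/\alpha$ episodes. Within a period, group the $c$-samples of each triple into consecutive *batches* of sizes $1,2,4,\dots$. The last batch completed in the current period is *active*.

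For a distribution $P$, define the entropic mean

$$
\rho^\theta_Pf=\theta^{-1}\ln Pe^{\theta f},\qquad \rho_P^0f=Pf .
$$

Let $\eta_k=2^{-k}/(8H)$. An active batch of size $n$, with empirical mean $\hat r$ or empirical law $\hat P$, defines the indices

$$
G_k^\pm(x)=\hat r\pm2^{-k}+\frac{2^k\iota}{n},\qquad
F_k^\pm f(x)=\rho^{\pm\eta_k}_{\hat P}f+\frac{4\iota}{\eta_kn}.
$$

An index is $+\infty$ if there is no active batch. The scales are combined by

$$
\operatorname{mix}(F)=\max_{0\le k\le j}\min\{F_k^-,F_0^+,\dots,F_{k-1}^+\}.
$$

> **Algorithm 1: TRACK($\alpha$).** In each episode $t$:
> 1. Let $\tilde r_t(x)$ be $\operatorname{mix}(G(x))$ clipped to $[0,1]$.
> 2. Set $v_{t,H+1}=0$. For $h=H,\dots,1$, compute $Q_t(x)=\min\{H,\ \tilde r_t(x)+\operatorname{mix}(Fv_{t,h+1}(x))\}$ and $v_{t,h}(s)=\max_aQ_t(h,s,a)$.
> 3. Propose a policy that is greedy for $Q_t$.
> 4. If the episode falls in this copy's lane, play that policy and store the samples.

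Since $F_k^-\le F_k^+$, every $k$ satisfies

$$
\min\{F_k^-,F_0^+,\dots,F_{k-1}^+\}\ \le\ \operatorname{mix}(F)\ \le\ \max\{F_0^-,\dots,F_{k-1}^-,F_k^+\}. \tag{1}
$$

Neither bound involves scales above $k$. Stale data in longer periods therefore need not be detected.

#### 3.2.2 The AUDIT Framework

Let $\Gamma=C_0\iota^4$ for a sufficiently large absolute constant $C_0$. Set

$$
\ell_j=N_r4^j,\qquad \tau_j=\Gamma N_r2^j,\qquad M_i=\lceil T/\ell_i+\iota\rceil .
$$

> **Algorithm 2: AUDIT.** For stages $i=J,J-1,\dots,0$, until episode $T$:
> 1. Start a fresh TRACK($2^{-i}$), the *leader*, on lane $i$.
> 2. For each *level* $j<i$, cut the remaining episodes into *blocks* of length $\ell_j$. Select each block independently with probability $2^{j-i}$.
> 3. At the start of a selected level-$j$ block, start a fresh TRACK($2^{-j}$), an *auditor*, on lane $j$.
> 4. In each episode, follow the auditor that owns the drawn lane. If there is none, follow the leader.
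> 5. For each auditor, maintain over its lifetime the score $D=\frac1{\kappa q}\sum_t(\mathbb 1\{\text{lane}_t=j\}-\mathbb 1\{\text{lane}_t=i\})Y_t$. Stop the auditor when its block ends or $|D|\ge6\tau_j$. If $D\ge6\tau_j$, record an *alarm* at level $j$.
> 6. Once some level has $M_i$ alarms, stop all copies and begin the next stage.

If the budget runs out, the agent stops querying and plays arbitrarily. Each episode takes $\mathcal O(HS^2A\log^2(2T))$ operations.

## 4 Main Theoretical Result

**Theorem 4.1.** *For all $S,A,H,T$ and $1\le B\le T$, AUDIT makes at most $B$ queries. Without knowing $L_r,L_p,V_r$ or $V_p$, it guarantees, with probability at least $1-\delta$,*

$$
\mathcal R_T\le C\iota^8\,\Phi(T,B).
$$

Theorem 5.1 gives the matching lower bound.

**Remark 4.2.** Fix $S,A,H$, and suppose that $V_r=0$ and $V_p=1$. Then $B=T^{2/3}$ queries already give the full-feedback rate $\tilde{\mathcal O}(T^{2/3})$. A bound of the form $T(\Delta/B)^{1/3}$ gives only $T^{7/9}$.

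**Remark 4.3.** Suppose that all $HT$ rewards are visible and only $\Delta=V_r+V_p$ is bounded. For $S,A,H\ge2$, Theorems 4.1 and 5.1 give the minimax rate

$$
\tilde\Theta\Big(\min\big\{HT,\ \sqrt{H^3SAT}+H^{4/3}(SA\Delta)^{1/3}T^{2/3}\big\}\Big).
$$

This closes the gap in [3], using at most one reward per episode and no knowledge of $\Delta$.

### 4.1 Proof Sketch

We state the lemmas and deduce the theorem here. Appendix B proves the lemmas. "With high probability" means outside a collection of events of probability at most $e^{-\iota}$ each. These events are counted in Appendix B.6.

#### 4.1.1 Feasibility

The budget holds by construction. If $B<6\iota$, then $\Phi\ge HT/\sqrt{6\iota}$ and the theorem is trivial. Otherwise, by Chernoff's bound, the query coins reach $B$ with probability at most $e^{-B/6}\le e^{-\iota}$. We may therefore analyze the algorithm without the cutoff.

#### 4.1.2 Regret Decomposition

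Consider one run of TRACK($\alpha$) on an interval $I$, and let $\pi_t$ denote its proposals.

A *$p$-piece* of tolerance $\alpha$ is an interval whose internal transition variation is at most $\alpha$. An *$r$-piece* is an interval whose internal reward variation is at most $H\alpha$. For each $c$, fix a partition of $I$ into $m_c$ such pieces, and put

$$
\Xi=\alpha|I|+\frac{N_pm_p+N_rm_r}{\alpha}.
$$

Scale $k$ is *clean* for $c$ at episode $t$ if its current period, up to and including $t$, lies within one $c$-piece. Periods are nested, so the clean scales are $0,\dots,k_t^c$. We set $k_t^c=-1$ if there are none.

Let $n^c_{t,k}(x)$ count the $c$-samples of $x$ collected before $t$ in the current scale-$k$ period. Define

$$
b_t^c(x)=\sum_{k=0}^j\frac{2^k}{1+n_{t,k}^c(x)}.
$$

Let $g_{t,h}=v_{t,h}-v^*_{t,h}\in[-H,H]$ and $\lambda=1/(4H)$. Let $\bar P_t$ be the first kernel of the $p$-piece containing $t$. If scale $k$ is clean and has an active transition batch at $x$ with law $\hat P$, put

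$$
o_{t,k}(x)=\Big(\rho^\lambda_{\hat P}\,g_{t,h+1}-\rho^{2\lambda}_{\bar P_t(x)}\,g_{t,h+1}\Big)^+ .
$$

Otherwise put $o_{t,k}(x)=0$. The sum $o_t=\sum_ko_{t,k}$ measures how much the planner overfits its transition samples. Finally, $\mathbb E_t$ denotes expectation over a trajectory $x_1,\dots,x_H$ of $\pi_t$ in episode $t$, given the past.

**Lemma 4.4.** *With high probability, every $t\in I$ satisfies*

$$
d_t(\pi_t)\le C\Big[\underbrace{\alpha+2^{-k_t^r}+2^{-k_t^p}}_{\text{drift}}
+\underbrace{\iota\,\mathbb E_t\sum_h\big(b_t^r/H+b_t^p\big)(x_h)}_{\text{estimation}}
+\underbrace{\frac1H\,\mathbb E_t\sum_ho_t(x_h)}_{\text{overfitting}}\Big].
$$

#### 4.1.3 Bounding Total Regret

**Lemma 4.5.** *The drift terms sum to at most $C\iota\Xi$. With high probability, the estimation terms sum to at most $C\iota^3\Xi/\kappa$.*

**Lemma 4.6.** *With high probability, the overfitting terms sum to at most $C\iota^3\Xi/\kappa$.*

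Since $1/\kappa\le\iota$, these lemmas show that TRACK($\alpha$) satisfies

$$
\sum_{t\in I}d_t(\pi_t)\le\Gamma\,\Xi . \tag{2}
$$

The last lemma removes the need to know $\alpha$.

**Lemma 4.7.** *Let $\alpha_*=2^{-j_*}\le1$. Suppose that $[T]$ has partitions of tolerance $\alpha_*$ with*

$$
2N_r+N_r(m_r-1)+N_p(m_p-1)\le\alpha_*^2T. \tag{3}
$$

*Then, with high probability, AUDIT has $\mathcal R_T\le C\iota^4\Gamma H\alpha_*T$.*

*Proof of Theorem 4.1.* Let $\varphi=\Phi/(HT)$. The claim is trivial if $\varphi\ge1/4$. Otherwise choose $\alpha_*=2^{-j_*}\in[4\varphi,8\varphi)$, so that $\alpha_*\le1$.

Build the pieces greedily, making each as long as possible. Every cut occurs at a change. The variation of a piece together with its following cut exceeds the amount allowed in a piece. Hence

$$
m_r-1\le\min\{L_r,\ V_r/(H\alpha_*)\},\qquad m_p-1\le\min\{L_p,\ V_p/\alpha_*\}.
$$

Since $N_r\le3NT/B$, the definition of $\varphi$ gives

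$$
N_r\le3\varphi^2T,\qquad N_r(m_r-1)\le3\varphi^2T,\qquad N_p(m_p-1)\le\varphi^2T .
$$

Thus (3) holds, and Lemma 4.7 completes the proof. ∎

## 5 Lower Bound

**Theorem 5.1.** *Let $S,A,H\ge2$, $1\le B\le T$ and $L_r,L_p,V_r,V_p\ge0$. For every algorithm, even one that knows these parameters, some environment satisfying the four bounds has*

$$
\mathbb E[\mathcal R_T]\ge\Phi(T,B)/C .
$$

*The lower bound $HT\phi(T,L_p,V_p)/C$ holds even when all rewards are visible.*

Both hard families hide a good action at each state over a constant fraction of the steps, and redraw these actions periodically. In the first family the good action raises the reward, so only queries reveal it. In the second it raises the probability of entering a rewarding absorbing state, so queries do not help. The proof is in Appendix D.

## Limitations and Future Work

We have not optimized the logarithmic factors, and we assume that the environment is fixed in advance. For $T<B\le HT$, our upper bound with $B=T$ still applies. It is optimal in the setting of Remark 4.3, but we do not determine the exact power of $H$ in the separate reward term for such budgets. For general model classes, our bound has the optimal dependence on $T$, $B$ and the non-stationarity. We do not claim that it is optimal in $H$ or in the complexity of the class, or that it is computationally efficient.

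## References

[1] S. Li and J. Li. Constrained feedback learning for non-stationary multi-armed bandits. NeurIPS, 2025. arXiv:2509.15073.

[2] Y. Efroni, N. Merlis, A. Saha and S. Mannor. Confidence-budget matching for sequential budgeted learning. ICML, 2021.

[3] W. Mao, K. Zhang, R. Zhu, D. Simchi-Levi and T. Başar. Model-free non-stationary RL: Near-optimal regret and applications in multi-agent RL and inventory control. arXiv:2010.03161.

[4] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.

[5] Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.

[6] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

[7] O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.

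[8] P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.

[9] Y. Chen, C.-W. Lee, H. Luo and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. COLT, 2019.

[10] A. Gerogiannis, Y.-H. Huang and V. V. Veeravalli. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684.

[11] N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. IEEE Transactions on Information Theory, 2005.

[12] B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. NeurIPS, 2021.

[13] Y. Fei, Z. Yang, Y. Chen and Z. Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. NeurIPS, 2021.

[14] O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.

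[15] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[16] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

## A Related Work

**Non-stationary learning.** Variation budgets for bandits come from [7]. The closest RL results [3, 4] assume full feedback. So does [10], which gives lower bounds and a near-optimal detect-and-restart method for piecewise-stationary MDPs. Our randomized multi-scale schedule follows [4, 8, 9]. AUDIT also shares two ideas with the bandit algorithm of Zhang [6]: separating training from testing at random, and making the main learner more responsive once local tests outperform it often enough.

**Constrained feedback.** Querying at random is classical in label-efficient prediction [11]. Efroni et al. [2] treat stationary RL with time-varying query budgets, and already obtain separate reward and transition terms in that case. Li and Li [1] treat non-stationary bandits. We know of no earlier minimax result for non-stationary RL with a query budget.

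**Techniques.** Disjoint doubling batches and the counting argument behind Lemma 4.6 build on the *profiles* of Zhang, Chen, Lee and Du [5] for stationary MDPs. Under drift, a sample depends on when it was taken, so a profile no longer determines the data. We add the effects of drift to the description, and apply the argument only to $v-v^*$, where the longer description is affordable. Entropic backups have been used for exploration [12] and for risk-sensitive objectives [13]. The rule in (1) is in the spirit of Lepski's method. Our hard instances adapt the constructions of [3, 7, 14].

## B Proof of Theorem 4.1

### B.1 Tools

Let $\theta>0$, and let $\max f-\min f\le y$.

- **(E1)** The entropic mean is nondecreasing in the function and in its parameter, and commutes with adding constants. Also, $\rho^{-\theta}f=-\rho^\theta(-f)$.
- **(E2)** By Cauchy–Schwarz, $\rho^\theta(f+g)\le\rho^{2\theta}f+\rho^{2\theta}g$ and $\rho^{-\theta}(f+g)\le\rho^{-\theta/2}f+\rho^\theta g$. For the second, write $e^{-\theta f/2}=e^{-\theta(f+g)/2}e^{\theta g/2}$.
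- **(E3)** By Hoeffding's lemma, $\rho_P^{-\theta}f\ge Pf-\theta y^2/8$. If $\theta y\le1$, then $\rho_P^\theta f\le Pf+\theta\operatorname{Var}_Pf$, since $e^z\le1+z+z^2$ for $|z|\le1$.
- **(E4)** If $\theta y\le1$, then $|\rho_P^\theta f-\rho_{P'}^\theta f|\le y\|P-P'\|_1$. Indeed, after shifting $f$ we have $1\le e^{\theta f}\le1+2\theta y$.

We also use the multiplicative Chernoff bound for adapted variables in $[0,y]$. If $X$ is their sum and $\bar X$ is the sum of their conditional means, each of

$$
X\le2\bar X+y\iota,\qquad \bar X\le2X+2y\iota \tag{4}
$$

fails with probability at most $e^{-\iota}$.

**Lemma B.1.** *Let $\theta y\le1/2$ and $m\in[\min f,\max f]$. Let $s_1,\dots,s_n$ have conditional laws $P_1,\dots,P_n$ given the past, and empirical law $\hat P$.*

*(a) If $\rho_{P_i}^{2\theta}f\le m$ for all $i$, then $\mathbb E\exp\big(\tfrac{\theta n}2(\rho_{\hat P}^\theta f-m)\big)\le1$. Hence $\rho^\theta_{\hat P}f\le m+2\iota/(\theta n)$ with probability at least $1-e^{-\iota}$.*

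*(b) If $P_if\le m$ for all $i$, then $\rho_{\hat P}^{-\theta}f\le m+4\iota/(\theta n)$ with probability at least $1-e^{-\iota}$.*

*Proof.* Put $u_i=\theta(f(s_i)-m)\in[-\frac12,\frac12]$.

(a) Let $z_i=e^{u_i}-1$. Then

$$
e^{z_i/2}\le1+z_i/2+z_i^2/4=1+(e^{2u_i}-1)/4,
$$

which has conditional mean at most 1. Moreover, $\theta n(\rho^\theta_{\hat P}f-m)=n\ln(1+\bar z)\le\sum_iz_i$, where $\bar z$ is the average of the $z_i$.

(b) Let $z_i=1-e^{-u_i}\le\frac12$. The map $u\mapsto\exp((1-e^{-u})/2)$ is concave for $u\ge-\ln2$, so $e^{z_i/2}\le1+u_i/2$. Thus $\sum_iz_i\le2\iota$ with probability at least $1-e^{-\iota}$. Finally, $\theta(\rho^{-\theta}_{\hat P}f-m)=-\ln(1-\bar z)\le2\bar z^+$. ∎

### B.2 Proof of Lemma 4.4

Fix $t$ and drop it from the notation. The claim is trivial if $k^r=-1$ or $k^p=-1$, so assume that both are nonnegative.

Let $\zeta_h^c$ be the contribution of step $h$ to the variation inside the current $c$-piece. Put

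$$
\eta=\eta_{k^p},\qquad \varepsilon_h=\zeta_h^r+2^{1-k^r}+H\zeta_h^p .
$$

Then $\sum_h\varepsilon_h\le2H(\alpha+2^{-k^r})$. An active batch has size $n\ge(1+n_k^c(x))/4$.

We apply concentration below only to deterministic functions, with a union bound over $t,x,k$ and the batch size. A batch that is unfinished at episode $t$ is completed with imaginary samples from the environment of episode $t$.

**Step 1: Rewards.** At a clean scale, Azuma's inequality gives

$$
|\hat r-r(x)|\le\zeta_h^r+\sqrt{\iota/n}\le\zeta_h^r+2^{-k}+2^k\iota/n .
$$

Applying (1) with $k=k^r$, we get

$$
-\zeta_h^r-2^{1-k^r}\ \le\ \tilde r(x)-r(x)\ \le\ \zeta_h^r+2^{1-k^r}+8\iota b^r(x). \tag{5}
$$

If a clean scale has no active batch, the upper bound still holds because $b^r(x)\ge1$.

**Step 2: Approximate optimism.** Let $\pi^*$ be an optimal policy. Define $w_{H+1}=0$ and

$$
w_h(s)=r(x)+\rho^{-2\eta}_{P(x)}w_{h+1},\qquad x=(h,s,\pi^*(h,s)).
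$$

Then $w_h(s)\in[0,H]$ is the entropic mean of $\sum_{h'\ge h}r(x_{h'})$ under $\pi^*$. By (E3), $w_1\ge v_1^*-H2^{-k^p}$.

Apply Lemma B.1 to $-w_{h+1}$, taking $m$ to be the maximum of the relevant mean over the current piece. Using (E4), parts (b) and (a) give, respectively,

$$
F_k^+w_{h+1}(x)\ge P(x)w_{h+1}-H\zeta_h^p\quad(k\le k^p),\qquad
F^-_{k^p}w_{h+1}(x)\ge\rho_{P(x)}^{-2\eta}w_{h+1}-H\zeta_h^p .
$$

By (1), $\operatorname{mix}(Fw_{h+1}(x))\ge\rho^{-2\eta}_{P(x)}w_{h+1}-H\zeta_h^p$. The map $f\mapsto\operatorname{mix}(Ff(x))$ is monotone and commutes with adding constants. Backward induction with (5) therefore gives $v_h\ge w_h-\sum_{h'\ge h}\varepsilon_{h'}$. Hence

$$
g_1\ge-H2^{-k^p}-\sum_h\varepsilon_h. \tag{6}
$$

**Step 3: One-step overestimation.** Let $x=(h,s,\pi(h,s))$ and $P=P(x)$. Suppose first that every clean scale $k$ has an active batch, with law $\hat P_k$ and size $n_k$.

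Split $v_{h+1}=v^*_{h+1}+g_{h+1}$ using (E2), and apply Lemma B.1 to $v^*_{h+1}$. For $k<k^p$, part (b) with $\theta=\eta_k/2$ gives

$$
F_k^-v_{h+1}(x)\le Pv^*_{h+1}+H\zeta_h^p+\frac{12\iota}{\eta_kn_k}+\rho_{\hat P_k}^\lambda g_{h+1}.
$$

For $k=k^p$, part (a) with $\theta=2\eta$, followed by (E3), gives

$$
F_k^+v_{h+1}(x)\le Pv^*_{h+1}+4\eta\operatorname{Var}_Pv^*_{h+1}+H\zeta_h^p+\frac{5\iota}{\eta n_k}+\rho_{\hat P_k}^\lambda g_{h+1}.
$$

By the definition of $o$ and (E4),

$$
\rho^\lambda_{\hat P_k}g_{h+1}\le o(x)+\rho_P^{2\lambda}g_{h+1}+2H\zeta_h^p .
$$

Let $\operatorname{gap}(x)=v_h^*(s)-r(x)-Pv_{h+1}^*\ge0$. Combining these bounds with (1) and (5) yields

$$
g_h(s)+\operatorname{gap}(x)\le\rho_P^{2\lambda}g_{h+1}+e(x), \tag{7}
$$

where

$$
e(x)=3\varepsilon_h+4\eta\operatorname{Var}_Pv^*_{h+1}+C\iota\big(b^r(x)+Hb^p(x)\big)+o(x).
$$

If a clean scale has no active batch, then $e(x)\ge3H$ and (7) holds trivially.

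**Step 4: Telescoping.** Let $\psi_h=\exp(2\lambda g_h)\in[\frac12,2]$. Exponentiating (7) and using $\exp(z)\ge1+z$ gives

$$
P\psi_{h+1}\ge\psi_h(s)+\lambda\operatorname{gap}(x)-4\lambda e(x).
$$

Sum this along a trajectory of $\pi$. We have $\psi_{H+1}=1$, $\psi_1\ge1+2\lambda g_1$ and $\mathbb E_t\sum_h\operatorname{gap}(x_h)=Hd(\pi)$. Therefore

$$
Hd(\pi)\le4\,\mathbb E_t\sum_he(x_h)-2\,\mathbb E_tg_1(s_1).
$$

Finally, since $0\le P(x_h)v^*_{h+1}\le v_h^*(s_h)\le H$,

$$
\begin{aligned}
\mathbb E_t\sum_h\operatorname{Var}_{P(x_h)}v^*_{h+1}
&\le\mathbb E_t\sum_h\big[v_h^*(s_h)^2-(P(x_h)v^*_{h+1})^2\big]\\
&\le2H\,\mathbb E_t\sum_h\big[v_h^*(s_h)-P(x_h)v^*_{h+1}\big]\le2H^2 .
\end{aligned}
$$

The variance terms thus contribute at most $CH2^{-k^p}$. Together with (6), this proves the lemma. ∎

### B.3 Proof of Lemma 4.5

If $k_t^c=k-1<j$, then $t$ lies in a scale-$k$ period that meets two $c$-pieces. There are fewer than $m_c$ such periods. Hence

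$$
\sum_{t\in I}2^{-k_t^c}\le\alpha|I|+\sum_{k=0}^j2^{1-k}\,m_c\,\frac{N_c2^k}\alpha\le C\iota\Xi .
$$

Within one period, the sum of $1/(1+n^c_{t,k}(x))$ over all collected samples is at most $N(1+\ln T)$. So the sum of $b_t^c$ over all collected $c$-samples is at most

$$
N(1+\ln T)\sum_{k=0}^j2^k\Big(\frac{\alpha|I|}{N_c2^k}+1\Big)\le C\iota^2\frac N{N_c}\,\Xi . \tag{8}
$$

For $c=p$, the contribution of episode $t$ to that sum is at most $2H/\alpha$, and its conditional mean is $\kappa\,\mathbb E_t\sum_hb_t^p(x_h)$. For $c=r$, it is at most $2/\alpha$, and its conditional mean is $(\kappa q/H)\,\mathbb E_t\sum_hb_t^r(x_h)$. In both cases the contribution is at most $2(N/N_c)\Xi$. Now apply (4) and use $N/N_r\le q$. ∎

### B.4 Proof of Lemma 4.6

**Step 1: Coupling.** For each $p$-piece and triple $x$, draw in advance an independent list of $T$ i.i.d. states from the piece's first kernel at $x$. Call the whole array $Z$.

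When TRACK needs a transition sample at $x$ in episode $t$, take the next unused entry of the appropriate list. Convert it to a sample from $P_t(x)$ by a maximal coupling, using fresh randomness. This generates the correct process. Call a sample *altered* if it differs from its entry in $Z$.

The conditional probability of alteration at step $h$ is at most $\zeta_h^p/2$. By (4), with high probability at most $\alpha|I|+\iota$ samples are altered.

**Step 2: Records.** The *record* of a run lists:

1. the number of transition samples of each triple in each $p$-piece;
2. the triple, index and value of each altered sample;
3. the component, scale, triple, completion episode and size of each completed batch, together with its first sample index (for transitions) or its sum (for rewards).

A period has at most $N(1+\log_2T)$ completed batches. Since $j+1\le1/\alpha$, there are at most $C\iota\Xi$ batches in total. On the event of Step 1, the record therefore has at most $C\iota\Xi$ entries. Each entry takes at most $e^\iota$ values.

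Fix an attainable record of this size. For *any* array $Z$, we can reconstruct all batches by reading the recorded positions and overwriting the recorded alterations. The recursion of Algorithm 1 then defines functions $g_{t,h}$. For the realized record and array, these are the true functions. For a fixed record, **$g_{t,h+1}$ depends only on the lists at steps $h+1,\dots,H$.**

**Step 3: A uniform bound.** Fix a scale $k$. An *annotation* selects some of the record's scale-$k$ transition batches, each lying within one piece, and assigns an episode $t_u$ to each selected batch $u$. There are at most $\exp(C\iota^2\Xi)$ annotated records.

Let batch $u$ have size $n_u$ and step $h_u$. Let $\check P_u$ be the empirical law of its entries in $Z$, and let $\bar P_u$ be the law from which they were drawn. For a fixed annotated record, put

$$
X=\sum_u\frac{\lambda n_u}2\Big(\rho^\lambda_{\check P_u}g_{t_u,h_u+1}-\rho^{2\lambda}_{\bar P_u}g_{t_u,h_u+1}\Big).
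$$

Condition on all lists at steps after $h$. The functions in the step-$h$ terms are then fixed, and those terms use disjoint entries of $Z$. By Lemma B.1(a), the exponential of their sum has conditional mean at most 1. Terms at later steps do not depend on the lists at step $h$.

Integrating out steps $1,2,\dots,H$ in this order gives $\mathbb Ee^X\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-\iota}$ we have $X\le C\iota^2\Xi$ for all annotated records at once.

**Step 4: The realized run.** For each scale-$k$ batch, consider the episodes in which it is active and TRACK samples its triple $x$. Choose $t_u$ among them to maximize $o_{t,k}(x)$. Select the batch only if this maximum is positive. In that case the scale is clean at $t_u$, so the batch lies in one piece and $\bar P_u=\bar P_{t_u}(x)$.

A batch of size $n_u$ stays active for at most $2n_u$ further samples. If $a_u$ of its samples are altered, then by (E4), replacing its empirical law by $\check P_u$ changes $\rho^\lambda g$ by at most $4Ha_u/n_u$. The sum of $o_{t,k}$ over all collected transition samples is therefore at most

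$$
\frac4\lambda X+8H\sum_ua_u\le CH\iota^2\Xi .
$$

Sum over the at most $\iota$ scales. The contribution of episode $t$ is at most $2H^2(j+1)\le2H\Xi$, and its conditional mean is $\kappa\,\mathbb E_t\sum_ho_t(x_h)$. Applying (4) proves the lemma. ∎

### B.5 Proof of Lemma 4.7

By (3), $j_*\le J$. For an interval $I$, let $\Lambda(I)$ count the cuts of the two given partitions inside $I$, with weight $N_c$ for a $c$-cut. By (2), a run of TRACK($2^{-j}$) on $I$ with $j\le j_*$ satisfies

$$
\sum_{t\in I}d_t(\pi_t)\le\Gamma\big[2^{-j}|I|+2^j(2N_r+\Lambda(I))\big]. \tag{9}
$$

In this proof, regret is measured by $d_t$, that is, in units of $H$.

Fix a stage $i\ge j_*$ and condition on the history before it. Generate the lanes and query coins in advance. Using independent copies of the environment, also generate the leader's run up to episode $T$ and the run of each potential auditor up to the end of its block. This is a valid coupling because each copy learns only from its own lane, where its own policy is played. In particular, **the leader's run is independent of the coins that select blocks.**

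Let $W(I)$ be the regret of the leader's proposals on $I$. Call a level-$j$ block *calm* if $\Lambda(I)\le N_r$, and *heavy* if $W(I)\ge11\tau_j$.

**Step 1: A single audit.** An increment of $D$ has conditional mean $d_t(\text{leader})-d_t(\text{auditor})$. Its absolute value is at most $1/(\kappa q)$, and its conditional second moment is at most $2/(\kappa q)$. By Freedman's inequality, with high probability $D$ stays within

$$
C\Big(\sqrt{\ell_j\iota/(\kappa q)}+\iota/(\kappa q)\Big)\le C\iota^2N_r2^j\le\tau_j
$$

of the sum of these means throughout the audit. This has three consequences.

- **(i)** An alarm on $I$ implies $W(I)\ge5\tau_j$.
- **(ii)** Over its lifetime, an auditor's regret exceeds the leader's by at most $8\tau_j$, because $D>-6\tau_j$ before its last episode.
- **(iii)** If $j\le j_*$, every selected block that is calm, heavy and contained in the stage raises an alarm. Indeed, (9) bounds the auditor's regret by $4\tau_j$. So $D$ never falls below $-5\tau_j$, and it reaches $6\tau_j$ by the end of the block.

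**Step 2: Stage $j_*$ is never abandoned.** In that stage, (3) and (9) bound the leader's total regret by $2\Gamma\alpha_*T$. So at most $2\Gamma\alpha_*T/(5\tau_j)$ level-$j$ blocks have $W(I)\ge5\tau_j$. The expected number of these that are selected is at most $2T/(5\ell_{j_*})$. By (4) and (i), fewer than $M_{j_*}$ alarms occur at each level. Thus only stages $i\ge j_*$ are reached.

**Step 3: The leader in a stage $i>j_*$.** Fix $j\le j_*$. Call a level-$j$ block *bad* if it meets the stage and either is heavy or is not contained in the stage. We count the bad blocks.

- At most one extends past the end of the stage.
- At most $\Lambda([T])/N_r\le\alpha_*^2T/N_r$ are not calm.
- At most $4M_i2^{i-j}$ are calm, heavy and contained in the stage. To see this, take the first $4M_i2^{i-j}$ calm and heavy blocks of the leader's full run, if there are that many. By (4), at least $2M_i-\iota\ge M_i$ of them are selected. By (iii), the stage has ended by the end of the last one.

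We have $M_i\le3\iota T/\ell_i$, $\tau_j\le\Gamma N_r/\alpha_*$ and $N_r\le\alpha_*^2T$. Therefore

$$
\tau_j\cdot\#\{\text{bad level-}j\text{ blocks}\}\le C\iota\Gamma\alpha_*T .
$$

The blocks are nested, and each has at most four children. Every episode of the stage lies in a non-bad level-$j_*$ block, a non-bad child of a bad block, or a bad level-0 block. A non-bad level-$j$ block meeting the stage has regret below $11\tau_j$. A level-0 block has regret at most $\ell_0\le\tau_0$. The leader's regret in the stage is thus at most

$$
11\tau_{j_*}\frac{2T}{\ell_{j_*}}+\sum_{j\le j_*}22\,\tau_j\cdot\#\{\text{bad level-}j\text{ blocks}\}\le C\iota^2\Gamma\alpha_*T .
$$

By Step 2, the same bound holds in stage $j_*$.

**Step 4: The auditors.** By (4), at most $4\cdot2^{j-i}T/\ell_j+\iota$ level-$j$ blocks are selected. Since $\ell_i\le T$, this number times $\tau_j$ is at most $C\iota\Gamma2^{-i}T\le C\iota\Gamma\alpha_*T$. By (ii) and Step 3, the auditors of any one level have total regret at most $C\iota^2\Gamma\alpha_*T$.

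The policy played is always a proposal of the leader or of a running auditor. Summing over at most $\iota$ levels and $\iota$ stages, and multiplying by $H$, proves the lemma. ∎

### B.6 Total Failure Probability

There are at most $T$ stages, each with at most $3T$ potential copies of TRACK. Each copy uses at most $5NT^3$ events in B.2 and at most $T+4$ in B.3 and B.4. Section B.5 adds one event per auditor and three per level, and the budget adds one more. The total is less than $(8NT)^6$, so the failure probability is at most $(8NT)^6e^{-\iota}\le\delta$.

## C Extensions

### C.1 Budgets Revealed Online

Suppose that a nondecreasing budget $B_t\in\{1,\dots,t\}$ is revealed at the start of episode $t$. It may depend on the past. At most $B_t$ queries are allowed in the first $t$ episodes.

**Theorem C.1.** *A prior-free algorithm respects these budgets and, with probability at least $1-\delta$, has regret $\tilde{\mathcal O}(\max_{t\le T}\Phi(t,B_t))$. For $S,A,H\ge2$ and every fixed schedule, this is minimax optimal up to logarithms, even among algorithms that know the schedule.*

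*Proof.* Restart whenever $t$ or $B_t$ has doubled since the last start. There are at most $n=1+2\log_2T$ runs, and a run that starts at episode $u$ lasts at most $u$ episodes. In that run, use AUDIT with $u$ episodes, budget $\lfloor B_u/n\rfloor$ and confidence $\delta/n$. The queries made by episode $t$ then total at most $B_t$.

If the assigned budget is zero, play arbitrarily. The regret is at most $Hu\le\sqrt n\,\Phi(u,B_u)$. Otherwise the budget is at least $B_u/(2n)$, which increases $\Phi$ by a factor of at most $\sqrt{2n}$. Apply Theorem 4.1 conditionally on the start of the run, with the environment frozen after episode $T$. Stopping a run early cannot increase its regret. Summing over runs gives the upper bound.

For the lower bound, apply Theorem 5.1 to the first $t$ episodes and freeze the environment afterwards. ∎

### C.2 General Model Classes

Suppose that, at every step and episode, the transition kernel lies in a known finite class $\mathcal C_p$, and the Bernoulli reward model lies in a known finite class $\mathcal C_r$. For two models in one class, let $D_{P,P'}(z)$ be their total variation distance at the state–action pair $z$. Given past pairs $z_1,\dots,z_{n-1}$ and $\gamma\ge1$, define the width

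$$
\omega_n(z)=\max\Big\{D_{P,P'}(z):\ \sum_{u<n}D_{P,P'}(z_u)^2\le\gamma\Big\}.
$$

Assume that, for some $d\ge1$, both classes satisfy $\sum_{n\le T}\omega_n(z_n)^2\le d\gamma$ for all sequences and all $\gamma\ge1$. This is the standard width bound for classes of eluder dimension $\tilde{\mathcal O}(d)$ [15].

**Theorem C.2.** *Let $\Phi_1$ be $\Phi$ with $N$ replaced by 1. A prior-free algorithm makes at most $B$ queries and, with probability at least $1-\delta$, has regret*

$$
\tilde{\mathcal O}\Big(Hd\,\big(H^2+\ln(|\mathcal C_r||\mathcal C_p|)\big)\,\Phi_1(T,B)\Big),
$$

*with no dependence on $S$ or $A$.*

*Proof.* Set $N_p=1$, $N_r=\lceil1/q\rceil$, $\iota=6\ln(8HT/\delta)$ and $\gamma=C(H^2\iota+\ln(|\mathcal C_r||\mathcal C_p|))$. For each component, step and scale, use all $n$ samples $(z_u,y_u)$ of the current period.

We estimate with Scheffé-type tests [16]. For a pair of models $(P',P'')$, let $D_u=D_{P',P''}(z_u)$ and $E_u=\{y:P'(y|z_u)>P''(y|z_u)\}$. Call $P$ *plausible* if, for every pair,

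$$
\Big|\sum_uD_u\big(P(E_u|z_u)-\mathbb 1\{y_u\in E_u\}\big)\Big|\le\frac14\Big(\sum_uD_u^2+\gamma\Big).
$$

Any two plausible models satisfy $\sum_uD_u^2\le\gamma$. This follows by subtracting their two inequalities for the pair that they form.

At a clean scale, the true current model is plausible with high probability. By Hoeffding's lemma, the martingale part of the left side is at most $\frac18\sum_uD_u^2+\ln(2|\mathcal C_c|^2)+\iota$. The drift part is at most

$$
\zeta_h^c\sum_uD_u\le\frac18\sum_uD_u^2+2n(\zeta^c_h)^2 .
$$

We have $\zeta_h^c\le H\alpha$, and $n\le4\alpha^{-2}+\iota$ by (4). So $n(\zeta_h^c)^2\le5H^2\iota$, which the choice of $\gamma$ covers.

Choose any plausible model, or an arbitrary model if there is none. At a clean scale $k$, its error is at most the current width $\omega\le2^{-k}+2^k\omega^2$. Run TRACK with $Q_t$ clipped to $[0,H]$ and with the indices

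$$
G_k^\pm=\hat r\pm2^{-k}+2^k\omega^2,\qquad F_k^\pm f=\hat Pf+H(\pm2^{-k}+2^k\omega^2).
$$

Let $b_t^c$ now be the sum of $2^k\omega^2$ over the scales of component $c$, and let $\epsilon_t=2H(2^{-k_t^r}+2^{-k_t^p})$. If scale 0 is clean for both components, then by (1) each unclipped backup minus $r_t+P_tv_{t,h+1}$ lies in $[-\epsilon_t,\ \epsilon_t+2b_t^r+2Hb_t^p]$. Backward induction gives $v_{t,1}\ge v^*_{t,1}-H\epsilon_t$, and telescoping along $\pi_t$ gives

$$
d_t(\pi_t)\le2\epsilon_t+2\,\mathbb E_t\sum_h(b_t^r/H+b_t^p)(x_h).
$$

This bound is trivial in the remaining episodes.

The argument of B.3 now applies, with $Hd\gamma$ in place of $N(1+\ln T)$ in (8). It proves (2) with $\Gamma=CHd\gamma\iota^2$. The proof of Lemma 4.7 uses only (2), $\Gamma\ge C\iota^2$ and $\max\{N_p,1/q\}\le N_r$. The result follows as in Section 4.1.3. ∎

The instances of Appendix D with $S=A=H=2$ lie in classes of constant size, and hence have constant $d$. So the dependence on $T,B,L_r,L_p,V_r,V_p$ cannot be improved in general.

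## D Proof of Theorem 5.1

We prove the bound $HT\phi(n,L,V)/C$ for $(n,L,V)=(B,L_r,V_r/H)$ and for $(n,L,V)=(T,L_p,V_p)$. The larger of the two is at least half their sum.

**Step 1: Parameters.** Put

$$
z=\min\{1,\sqrt{NL/n},(NV/n)^{1/3}\},\quad m=\max\{1,\lceil z^2n/N\rceil\},\quad \beta=\tfrac1{80}\min\{1,\sqrt{Nm/n}\}.
$$

Then $m\le T$, $m-1\le L$ and $\beta\ge\phi(n,L,V)/160$. If $m\ge2$, then $m\le2z^2n/N$ and so $\beta\le z$. In all cases, $(m-1)\beta\le z^3n/N\le V$.

Use $m$ phases of $\lfloor T/m\rfloor$ episodes, and keep the last environment for any remaining episodes. A *cell* $u$ consists of a phase, a step and a state. Each cell has an independent, uniformly random good action $a_u$.

**Step 2: Two families.**

*Rewards.* The initial state and all transitions are uniform. Rewards are Bernoulli with mean $\frac12+\beta\,\mathbb 1\{a=a_u\}$. There are $U=mHS$ cells, and the reward variation is at most $(m-1)H\beta\le V_r$. A policy that is wrong in a cell loses $\beta/S$ per episode.

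An *observation* of a cell is a query in it. There are at most $n_{\rm tot}=B$ observations. The KL divergence from the law of an ordinary action to that of the good action is at most $\chi=4\beta^2$.

*Transitions.* One state is absorbing and has reward 1. The other $S-1$ states are ordinary and have reward 0. The initial state is uniform over the ordinary states. Cells are formed only from ordinary states at steps $h\le\lfloor H/2\rfloor$. In a cell, the agent is absorbed with probability $(1+\beta\,\mathbb 1\{a=a_u\})/(2H)$. All other moves from ordinary states lead to a uniform ordinary state.

There are $U\ge mHS/6$ cells, and the transition variation is at most $(m-1)\beta\le V_p$. Every policy is absorbed with probability at most $\frac12$. So every cell is reached with probability at least $1/(2S)$, and absorption from a cell raises the optimal value by at least $H/4$. A wrong action in a cell therefore adds at least $\beta/(16S)$ to the regret of the episode.

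An observation of a cell is now a visit to it, so there are at most $n_{\rm tot}=HT$ observations. The divergence per observation is at most $\chi=\beta^2/H$. Rewards carry no information.

In both families, $UA\ge Nm/6$ and $\chi n_{\rm tot}\le4\beta^2n$.

**Step 3: A single cell.** Let $f_{u,a}$ be the fraction of episodes in the phase of $u$ whose policy chooses $a$ in that cell. Let $n_u$ be the number of observations of $u$, and put $n_0=8n_{\rm tot}/U$. On every run, at most $U/8$ cells have $n_u>n_0$.

Fix the good actions of all other cells. Stop the history just before $n_u$ would exceed $n_0$. Let $\mathbb P_a$ be the law of this stopped history when $a_u=a$, and let $\mathbb P_0$ be its law when $u$ has no good action. The chain rule gives

$$
\sum_a\operatorname{KL}(\mathbb P_0\|\mathbb P_a)\le\chi n_0 .
$$

The variables $f_{u,a}\mathbb 1\{n_u\le n_0\}$ are functions of the stopped history, and their sum over $a$ is at most 1. By the inequalities of Pinsker and Jensen,

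$$
\frac1A\sum_a\mathbb E_a\big[f_{u,a}\mathbb 1\{n_u\le n_0\}\big]\le\frac1A+\sqrt{\frac{\chi n_0}{2A}}\le\frac12+\frac{\sqrt{96}}{80}\le\frac58 .
$$

**Step 4: Summing over cells.** Averaging over all good actions gives

$$
\frac1U\sum_u\mathbb E f_{u,a_u}\le\frac58+\frac18=\frac34 .
$$

The average regret is therefore at least

$$
\frac U4\Big\lfloor\frac Tm\Big\rfloor\frac\beta{16S}\ \ge\ \frac{HT\beta}{768}\ \ge\ \frac{HT\phi(n,L,V)}{C}.
$$

Some fixed choice of the good actions attains this bound. The transition family places no restriction on queries, which proves the last claim of the theorem. ∎
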